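\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\DeclareMathOperator{\Rsupp}{Rsupp}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Span}{Span}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\title{Counting proofs of the identities for the generalized rank weights}
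\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We simplify the proofs of Molina's theorems on the generalized rank weight
distribution of an $\FF_{q^m}$-linear code. First, we obtain his
MacWilliams-type identity from a single double count. Then, we prove his main
theorem, the formula for the enumerator, by counting matrices, with no inversion
formula and no Gaussian coefficient. Finally, we deduce the distribution of the
nonzero subcodes of an MRD code.
\end{abstract}

\tableofcontents

\section{Introduction}

The weight distribution of a linear code over a finite field records the number
of its codewords of each weight. Whatever the weight, three problems arise: to
relate the distribution of a code to that of its dual, to find a formula for its
generating polynomial, and to determine it for optimal codes.

For the Hamming metric, the duality problem was solved by MacWilliams
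\cite{MacWilliams}. For the rank metric, it was solved by Delsarte
\cite{Delsarte}, and other proofs were given by Gadouleau and Yan
\cite{GadouleauYan} and by Ravagnani \cite{Ravagnani}. The distribution of
maximum rank distance (MRD) codes goes back to Delsarte \cite{Delsarte} and
Gabidulin \cite{Gabidulin}.

Generalized weights, studied by Wei \cite{Wei} in the Hamming case, are attached
to subcodes instead of codewords. In the rank case, the corresponding enumerators
$W^r_\Cc$ were introduced by Jurrius and Pellikaan \cite{JPenum,JPdef}. Recently,
Molina \cite{Molina} treated the three problems for $\FF_{q^m}$-linear codes. The
result that he calls his main theorem \cite[Theorem 4.7]{Molina} is the formula
\begin{equation}\label{eq:main}
W^r_\Cc(X,Y)=\sum_{t=0}^n B^r_t(\Cc)\,X^{n-t}\prod_{p=0}^{t-1}(Y-q^pX),
\end{equation}
where the numbers $B^r_t(\Cc)$ count $r$-dimensional subcodes of shortenings of
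$\Cc$ (see Section \ref{sec:def}).

This formula has several close relatives. An expanded form of it, for the same
codes, is due to Gluesing-Luerssen and Jany \cite{GJ}. For $\FF_q$-linear matrix
codes, an analogue for the ordinary enumerator appears in the work of
Blanco-Chac\'on, Byrne, Duursma and Sheekey \cite{BBDS}. Analogues for the
generalized enumerators were proved by Byrne, Cotardo and Ravagnani \cite{BCR}
and by Imamura, Kawabuchi and Shiromoto \cite{IKS}; both papers also treat
duality and MRD codes. Table \ref{table} lists the tools used. The most direct of
these derivations seems to be that of \cite{BCR}. It relates the binomial moments
to the distribution, quotes the inversion formula for $q$-Bernstein polynomials,
and rearranges the resulting double sum.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||l|p{7cm}|}
\hline
Reference & Codes & Tools \\
\hline
\cite[Equation (4.10)]{BBDS} & matrix & M\"obius inversion, $q$-binomial theorem \\
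\hline
\cite[Theorem 3.11]{BCR} & matrix & moment relation, $q$-Bernstein inversion \\
\hline
\cite[Corollary 4.6]{GJ} & $\FF_{q^m}$-linear & M\"obius inversion, matrix identities \\
\hline
\cite[Theorem 4.7]{Molina} & $\FF_{q^m}$-linear & moment relation, Gaussian inversion, $q$-binomial theorem \\
\hline
\cite[Sections 3.2 and 4]{IKS} & matrix & M\"obius inversion, $q$-binomial theorem \\
\hline
Theorem \ref{thm:main} below & $\FF_{q^m}$-linear & one double count \\
\hline
\end{tabular}
\caption{Derivations of formula \eqref{eq:main} and of its relatives}
\label{table}
\end{table}

We show that \eqref{eq:main} follows directly from the definitions. At
$(X,Y)=(1,q^s)$, both sides count the pairs made of an $r$-dimensional subcode
and an $s\times n$ matrix over $\FF_q$ whose rows are orthogonal to its support.
The proof needs no lemma, and no Gaussian coefficient occurs in it. The device of
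evaluating a polynomial at powers of $q$ and sorting linear maps by rank is
classical: Goldman and Rota \cite{GR69,GR70} used it to prove identities between
Gaussian coefficients, including one equivalent to the inversion formula quoted
in \cite{BCR}. Our contribution is to run the count on the code itself, which
makes both that formula and the moment relation unnecessary. None of the three
theorems below is new as a statement.

Section \ref{sec:def} fixes the notation. In Section \ref{sec:MW}, we prove the
MacWilliams identity \cite[Theorem 3.10]{Molina} by a count in which each factor
is the number of options at one step. Section \ref{sec:enum} contains the proof
of \eqref{eq:main} and does not depend on Section \ref{sec:MW}. In Section
\ref{sec:MRD}, we deduce the distribution of MRD codes
\cite[Theorem 5.2]{Molina}, for subcodes of dimension $r\geq1$. Only elementary
linear algebra is assumed, and the standing hypothesis $m\geq n$ of \cite{Molina}
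is never used.

\section{Definitions}\label{sec:def}

We set $\KK=\FF_q$ and $\LL=\FF_{q^m}$, and we write vectors as rows. An $[n,k]$
\textit{code} $\Cc$ is a $k$-dimensional $\LL$-subspace of $\LL^n$, and its
\textit{subcodes} are its $\LL$-subspaces. Orthogonals refer to the standard
bilinear form. They are taken in $\LL^n$ for codes and in $\KK^n$ for subspaces
of $\KK^n$.

\subsection{Rank support and rank weight}

Fix a $\KK$-basis of $\LL$. For a vector $\cv$ over $\LL$ of any length $a$, let
$M(\cv)$ be the $m\times a$ matrix whose columns are the coordinates of the
entries of $\cv$. The map $M$ is a $\KK$-linear bijection from $\LL^a$ to
$\mathrm{M}_{m\times a}(\KK)$, and
\begin{equation}\label{eq:M}
M(\cv N)=M(\cv)N\qquad\text{for every matrix $N$ over $\KK$ with $a$ rows.}
\end{equation}

\begin{definition}[see \cite{JPdef}]
The \textit{rank support} $\Rsupp(\cv)\subset\KK^n$ of $\cv\in\LL^n$ is the row
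space of $M(\cv)$. For a subcode $\Dc$, we put
$\Rsupp(\Dc)=\sum_{\dv\in\Dc}\Rsupp(\dv)$. The \textit{weight} $\wt_R$ of a
vector or of a subcode is the dimension of its rank support.
\end{definition}

\begin{definition}
A nonzero $[n,k]$ code is \textit{MRD} if the least weight of its nonzero
codewords is $n-k+1$.
\end{definition}

\subsection{Distribution, enumerator and shortened codes}

\begin{definition}[see \cite{JPdef}]
Let $A^r_w(\Cc)$ be the number of subcodes of $\Cc$ of dimension $r$ and weight
$w$. These numbers form the \textit{generalized rank weight distribution} of
$\Cc$. With the variables ordered as in \cite{Molina}, the $r$-th
\textit{enumerator} is
\[ W^r_\Cc(X,Y)=\sum_{w=0}^nA^r_w(\Cc)X^wY^{n-w}. \]
\end{definition}

\begin{definition}[see \cite{JPdef,Molina}]
For a subspace $U$ of $\KK^n$, let
\[ \Cc(U)=\{\cv\in\Cc\mid\Rsupp(\cv)\subset U^\perp\}. \]
We write $B^r_U(\Cc)$ for the number of $r$-dimensional subcodes contained in
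$\Cc(U)$, and $B^r_t(\Cc)$ for the sum of the $B^r_U(\Cc)$ over all $U$ of
dimension $t$.
\end{definition}

For a subcode $\Dc$ of $\Cc$, we have
\begin{equation}\label{eq:sym}
\Dc\subset\Cc(U)\iff U\subset\Rsupp(\Dc)^\perp,
\end{equation}
since both sides say that $U$ is orthogonal to the support of every word of
$\Dc$.

\subsection{Gaussian coefficients}

For integers $a,j\geq0$, we denote by $\gb{a}{j}_q$ the number of $j$-dimensional
subspaces of $\FF_q^a$. It vanishes for $j>a$. For $j\leq a$, counting ordered
bases gives
\[ \gb{a}{j}_q=\prod_{i=1}^{j}\frac{q^{a-i+1}-1}{q^i-1}=\gb{a}{a-j}_q. \]

\section{The MacWilliams identity for the Generalized Rank Weight distribution}\label{sec:MW}

The link between $\Cc$ and $\Cc^\perp$ is that a matrix and its transpose have
the same rank. The matrix below is the one that defines the $q$-matroid of a code
\cite{JPmatroid}, and the argument with two kernels appears for matrix codes in
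\cite[Lemma 3.3]{BBDS}.

\begin{lemma}\label{lem:kernels}
Let $\Cc$ be an $[n,k]$ code with $k\times n$ generator matrix $G$. Let the rows
of $V\in\mathrm{M}_{s\times n}(\KK)$ form a basis of a subspace $S\subset\KK^n$,
and let $\rho$ be the rank of $GV^T$ over $\LL$. Then $\Cc(S)$ and
$\Cc^\perp(S^\perp)$ are $\LL$-subspaces, of dimensions $k-\rho$ and $s-\rho$
respectively.
\end{lemma}

\begin{proof}
By \eqref{eq:M}, the rows of $M(\cv)$ lie in $S^\perp$ if and only if
$\cv V^T=0$. They lie in $S$ if and only if $\cv=\yv V$ for some $\yv\in\LL^s$,
and this $\yv$ is then unique. Hence
\[
\Cc(S)=\{\xv G\mid\xv\in\LL^k,\ \xv GV^T=0\},\qquad
\Cc^\perp(S^\perp)=\{\yv V\mid\yv\in\LL^s,\ \yv VG^T=0\}
\]
are isomorphic to the left kernels of $GV^T$ and of its transpose.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.10]{Molina}}]\label{thm:MW}
For every $[n,k]$ code $\Cc$, every $0\leq t\leq n-k$ and every $r\geq0$,
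\[
\sum_{w=0}^n\gb{n-w}{t}_qA^r_w(\Cc^\perp)
=\sum_{p=0}^n\sum_{l=0}^rA^l_p(\Cc)\gb{n-p}{n-t}_q\gb{n-k-t}{r-l}_{q^m}
q^{ml(l+n-k-t-r)}.
\]
\end{theorem}

\begin{proof}
We count the pairs $(\Ec,S)$, where $S\subset\KK^n$ has dimension $n-t$ and $\Ec$
is an $r$-dimensional subcode of $\Cc^\perp(S^\perp)$. If we first choose
$\Ec\subset\Cc^\perp$, of weight $w$, then by \eqref{eq:sym} the space $S^\perp$
is any $t$-dimensional subspace of $\Rsupp(\Ec)^\perp$. This gives the left-hand
side.

Now put $b=n-k-t\geq0$. By Lemma \ref{lem:kernels}, we have
$\dim\Cc^\perp(S^\perp)=\dim\Cc(S)+b$. So, for each $S$, we may fix an
$\LL$-linear surjection $\pi_S:\Cc^\perp(S^\perp)\to\Cc(S)$, and its kernel has
dimension $b$. Every pair is obtained exactly once by making the following
choices in order.
\begin{enumerate}
\item The subcode $\Dc$ of $\Cc$ that will be $\pi_S(\Ec)$, of some dimension
$l\leq r$ and some weight $p$. There are $A^l_p(\Cc)$ choices.
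\item The space $S$, subject to $\Dc\subset\Cc(S)$. By \eqref{eq:sym}, there are
$\gb{n-p}{n-t}_q$ choices.
\item The subspace $\Fc$ of $\ker\pi_S$ that will be $\Ec\cap\ker\pi_S$. Its
dimension is $r-l$, so there are $\gb{b}{r-l}_{q^m}$ choices.
\item The subcode $\Ec=\Fc\oplus\Span_\LL(\ev_1,\dots,\ev_l)$, where the $\ev_i$
are preimages under $\pi_S$ of the vectors of a fixed basis of $\Dc$. Each
$\ev_i$ has $q^{mb}$ possible values, and two families give the same $\Ec$
exactly when they agree modulo $\Fc$. There are thus $q^{ml(b-r+l)}$ choices.
\end{enumerate}
Multiplying and summing over $l$ and $p$ gives the right-hand side.
\end{proof}

\begin{remark}
The first paragraph of this proof is the count used in
\cite{Ravagnani,Molina}, and steps 3 and 4 are the usual subspace count behind
the $q$-Vandermonde identity, which \cite{Molina} quotes. The mechanism is
therefore the same as there. What we save is the separate moment lemma, the quoted
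identity and the lemmas on extension of scalars.
\end{remark}

\begin{example}\label{ex:dual}
We use the code of \cite[Example 3.5]{Molina}. Let $q=2$, $m=4$, and let $\Cc$ be
spanned by $(\omega,\omega^2,1)$, where $\omega^2+\omega+1=0$. The nonzero terms
of its distribution are $A^0_0(\Cc)=A^1_2(\Cc)=1$. Write $a_w=A^1_w(\Cc^\perp)$,
so that $a_0=0$. For $r=1$ and $t=2,1,0$, Theorem \ref{thm:MW} reads
\[ a_1=1,\qquad 3a_1+a_2=7,\qquad a_1+a_2+a_3=17. \]
Hence $(a_1,a_2,a_3)=(1,4,12)$.
\end{example}

\section{The formula for the Generalized Rank Weight enumerator}\label{sec:enum}

We come to the main theorem. Its proof uses only the definitions, in the form
\eqref{eq:sym}.

\begin{theorem}[{\cite[Theorem 4.7]{Molina}}]\label{thm:main}
For every $[n,k]$ code $\Cc$ and every $r\geq0$,
\[ W^r_\Cc(X,Y)=\sum_{t=0}^nB^r_t(\Cc)\,X^{n-t}\prod_{p=0}^{t-1}(Y-q^pX). \]
\end{theorem}

\begin{proof}
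Both sides are homogeneous of degree $n$, so it suffices to compare them at the
infinitely many points $(1,q^s)$ with $s\geq n$. We count the pairs $(\Dc,P)$,
where $\Dc$ is an $r$-dimensional subcode of $\Cc$ and $P$ is an $s\times n$
matrix over $\KK$ whose rows lie in $\Rsupp(\Dc)^\perp$.

A subcode of weight $w$ belongs to $q^{s(n-w)}$ pairs. So the number of pairs is
$W^r_\Cc(1,q^s)$.

A matrix with row space $U$ belongs to $B^r_U(\Cc)$ pairs, by \eqref{eq:sym}. If
$\dim U=t$, writing the rows in a basis of $U$ identifies the matrices with row
space $U$ with the $s\times t$ matrices of rank $t$. Choosing their columns one
at a time, we find $\prod_{p=0}^{t-1}(q^s-q^p)$ of them. So the number of pairs
is also $\sum_{t=0}^nB^r_t(\Cc)\prod_{p=0}^{t-1}(q^s-q^p)$.
\end{proof}

\begin{example}
Let $\Cc$ be as in Example \ref{ex:dual}. In Lemma \ref{lem:kernels}, we have
$\rho=0$ if $S\subset\FF_2\cdot(1,1,1)$ and $\rho=1$ otherwise. This gives
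$B^1_t(\Cc^\perp)=17,7,1,0$ for $t=0,1,2,3$. Therefore
\[
W^1_{\Cc^\perp}(X,Y)=17X^3+7X^2(Y-X)+X(Y-X)(Y-2X)=XY^2+4X^2Y+12X^3,
\]
in agreement with Example \ref{ex:dual}.
\end{example}

\section{The Generalized Rank Weight distribution of MRD codes}\label{sec:MRD}

To extract single coefficients from Theorem \ref{thm:main}, we must expand the
products. The expansion is the classical $q$-binomial theorem, and we include its
standard proof.

\begin{lemma}\label{lem:expand}
For $0\leq j\leq t$, the coefficient $e_j$ of $X^j$ in
$f(X)=\prod_{p=0}^{t-1}(1-q^pX)$ is $(-1)^jq^{j(j-1)/2}\gb{t}{j}_q$.
\end{lemma}

\begin{proof}
We have $e_0=1$ and $(1-X)f(qX)=(1-q^tX)f(X)$. For $j\geq1$, comparing the
coefficients of $X^j$ gives $(q^j-1)e_j=-q^{j-1}(q^{t-j+1}-1)e_{j-1}$, and the
claim follows by induction on $j$.
\end{proof}

\begin{theorem}[{\cite[Theorem 5.2]{Molina}}]\label{thm:MRD}
Let $\Cc$ be a nonzero $[n,k]$ MRD code. For $r\geq1$ and $0\leq w\leq n$,
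\[
A^r_w(\Cc)=\sum_{t=n-w}^k(-1)^{t+w-n}q^{\frac{(t+w-n)(t+w-n-1)}{2}}
\gb{t}{n-w}_q\gb{n}{t}_q\gb{k-t}{r}_{q^m}.
\]
In particular, the distribution of $\Cc$ is determined by $q$, $m$, $n$ and $k$.
\end{theorem}

\begin{proof}
Let $U\subset\KK^n$ have dimension $t$. If $t\geq k$, the words of $\Cc(U)$ have
weight at most $n-k$, so $\Cc(U)=0$. By Lemma \ref{lem:kernels}, the matrix
$GV^T$ is therefore invertible for every $V\in\mathrm{M}_{k\times n}(\KK)$ of
rank $k$ (this is Gabidulin's criterion \cite{Gabidulin}). If $t<k$, choose such
a $V$ whose first $t$ rows span $U$. The first $t$ columns of $GV^T$ are
independent, so the same lemma gives $\dim\Cc(U)=k-t$.

Since $r\geq1$, the terms with $t>k$ in Theorem \ref{thm:main} vanish, and we get
\[
W^r_\Cc(X,1)=\sum_{t=0}^k\gb{n}{t}_q\gb{k-t}{r}_{q^m}X^{n-t}
\prod_{p=0}^{t-1}(1-q^pX).
\]
The coefficient of $X^w$ is read off from Lemma \ref{lem:expand}, with $j=t+w-n$.
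\end{proof}

\begin{remark}
The condition $r\geq1$ is left implicit in \cite[Theorem 5.2]{Molina}, and it is
needed: for $r=w=0$ and $k<n$, the sum is empty while $A^0_0(\Cc)=1$. Nothing is
lost, since $W^0_\Cc(X,Y)=Y^n$ for every code.
\end{remark}

\begin{example}
For a $[4,2]$ MRD code with $q=3$ and $m=4$, we obtain
\[ W^1_\Cc(X,Y)=82X^4+40X^3(Y-X)=40X^3Y+42X^4. \]
These are the values found in \cite[Example 5.3]{Molina}.
\end{example}

\end{document}
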